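# Automata Cascades: A Short Proof of Their Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cascade with few components can describe an automaton with exponentially many states. Ronca, Knorozova, and De Giacomo proved that, up to a logarithmic factor, the data needed to learn a cascade is bounded by the number of components times the complexity of one component. We give a short proof of their theorem. We record the run of a cascade in a table and count tables one column at a time. The count gives one inequality with a free parameter. One value of the parameter bounds the dimension, and another bounds the sample complexity. The only result used without proof is the Vapnik–Chervonenkis inequality, which enters in the last step. The bounds obtained are slightly stronger than the original ones.

## 1 Introduction

Large automata are often built from small ones. In a *cascade*, the components are placed in a line, and each sees the external input and the outputs of those before it. State counts multiply along the line, so the number of states can greatly overstate how hard such a system is to learn.

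Ronca, Knorozova, and De Giacomo (2022), henceforth RKD, showed that the costs of learning the components essentially add up. Their main theorem (Theorem 7 in their paper) bounds the growth, the dimension, and the sample complexity of a possibly infinite class of cascades. Their proof develops a calculus of string functions, translates cascades into it, and tracks the growth through each operation. It takes five lemmas and eleven propositions. It also imports a multiclass Sauer lemma, a multiclass learning theorem, and a comparison between two multiclass dimensions.

We prove all three parts with *one count and one elementary lemma*. The count applies directly to the equations that define a run, so no calculus of string functions is needed. The lemma bounds the logarithm of the growth by a *linear* function of the sample size, with a slope that we may choose. Both remaining bounds then come from solving a linear inequality. The ingredients are classical, and Section 6 credits them.

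The following example will illustrate the argument.

**Example 1.** A monitor reads real numbers. It must raise an alarm after seeing a value at least $\alpha$ and, at a later step, a value at most $\beta$. The two thresholds are to be learned.

## 2 Preliminaries

We write $\log$ for $\log_2$ and $[1,n]$ for $\{1,\dots,n\}$. For $J\subseteq[1,a]$, the projection $\pi_J$ keeps the coordinates of an $a$-tuple that are indexed by $J$. The set of these projections with $|J|=m$ is $\pi^a_m$. Input strings are non-empty and have length at most $M$.

## 3 Learning Theory

Let $\mathcal F$ be a non-empty class of functions from a set $X$ to a finite set $Y$.

**Growth and Dimension.** The *pattern* of $f$ on $x_1,\dots,x_n$ is the vector $(f(x_1),\dots,f(x_n))$. The *growth* $G(\mathcal F,n)$ is the largest number of patterns that $\mathcal F$ has on a sequence of $n$ arguments. It is non-decreasing in $n$.

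The class *shatters* pairs $(x_1,y_1),\dots,(x_h,y_h)$ if the vector $(\mathbf 1[f(x_j)=y_j])_{j\le h}$ takes all $2^h$ values as $f$ ranges over $\mathcal F$. The *dimension* $\dim(\mathcal F)$ is the supremum of such $h$. As in RKD, this is the graph dimension. For $|Y|=2$ it is the VC dimension, because changing $y_j$ only complements the $j$-th bit.

**Sample Complexity.** Fix a loss $L:Y\times Y\to\{0,1\}$. A learner receives $\ell$ independent draws from an unknown distribution on $X$, labelled by an arbitrary target $f_0:X\to Y$. The *risk* of $f$ is $R(f)=\mathbb E[L(f(x),f_0(x))]$, and its *empirical risk* $\hat R(f)$ is the corresponding sample average.

The sample complexity $S(\mathcal F,\epsilon,\eta)$ is the least $\ell$ for which some learner, for every distribution and target, returns with probability at least $1-\eta$ a member of $\mathcal F$ whose risk is at most $\inf_{f\in\mathcal F}R(f)+\epsilon$. We write $S(\mathcal F)$ when $\epsilon,\eta\in(0,1)$ are fixed.

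We make the usual measurability assumptions and use the following inequality.

**Theorem 1 (Vapnik and Chervonenkis 1971).** *Let $\mathcal H$ be a class of $\{0,1\}$-valued functions, and let $\gamma>0$. On $\ell$ i.i.d. draws, the probability that the sample average of some member of $\mathcal H$ differs from its expectation by more than $\gamma$ is at most $4\,G(\mathcal H,2\ell)\,e^{-\gamma^2\ell/8}$.*

## 4 Automata Cascades

A *semiautomaton* $D$ consists of a finite set of states, an initial state, and a transition function. We write $D(s)$ for the state reached on the string $s$, which is the initial state if $s$ is empty.

**Definition 1.** A *cascade* is a sequence of $d$ components. Component $i$ reads $a_i$-tuples and has four parts:

- a projection $\pi_{J_i}\in\pi^{a_i}_{m_i}$;
- an *input function* $\phi_i$, with values in a finite alphabet $\Pi_i$;
- a semiautomaton $D_i$ over $\Pi_i$;
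- an *output function* $\theta_i$, with values in a finite alphabet $\Gamma_i$.

The *run* on a string $\sigma_1\dots\sigma_n$ of $a_1$-tuples is given, at each position $k$, by

$$
\begin{aligned}
u_i(k)&=\pi_{J_i}\big(\sigma_k,\,y_1(k),\dots,y_{i-1}(k)\big),\\
p_i(k)&=\phi_i\big(u_i(k)\big),\\
q_i(k)&=D_i\big(p_i(1)\dots p_i(k-1)\big),\\
y_i(k)&=\theta_i\big(q_i(k),u_i(k)\big).
\end{aligned}\tag{1}
$$

The cascade returns $y_d(n)$.

These equations spell out Definitions 1 and 2 of RKD, with $q_i(k)$ the state of component $i$ before it reads letter $k$. The external alphabet may be infinite.

**Definition 2.** For each $i$, fix $a_i,m_i,\Pi_i,\Gamma_i$, a class $\Phi_i$ of input functions, a finite class $\Delta_i$ of semiautomata, and a class $\Theta_i$ of output functions. The class $\mathcal C$ contains all cascades with $\pi_{J_i}\in\pi^{a_i}_{m_i}$, $\phi_i\in\Phi_i$, $D_i\in\Delta_i$, and $\theta_i\in\Theta_i$. We set

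$$
w=\log|\pi^a_m|+\log|\Delta|+\dim(\Phi)+\dim(\Theta),
\qquad
K=d\cdot M\cdot|\Pi|\cdot|\Gamma|,
$$

where each cardinality or dimension written without an index is maximised over $i$.

### 4.1 Existing Sample Complexity Results

The theorem to be proved is the following.

**Theorem 2 (RKD, Theorem 7).** *If $w\ge2$, then:*

*(i)* $\displaystyle G(\mathcal C,\ell)\le\prod_{i=1}^d|\pi^{a_i}_{m_i}|\cdot|\Delta_i|\cdot G(\Phi_i,\ell M)\cdot G(\Theta_i,\ell M)$;

*(ii)* $\dim(\mathcal C)\le 2dw\log(ewK)$;

*(iii)* $S(\mathcal C)\in O\big(dw\log(wK)\big)$.

## 5 Sample Complexity of Automata Cascades

### 5.1 Results for Arbitrary Classes of Cascades

We first state a form of Sauer's lemma with a free parameter. Complete proofs of the lemma and of the theorem after it are in the appendix.

**Lemma 1.** *If $\mathcal F$ has values in $Y$ and finite dimension, then for every real $t\ge1$,*

$$G(\mathcal F,n)\le t^{\dim(\mathcal F)}\,e^{n(|Y|-1)/t}.$$

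When bounds of this form are multiplied for a common $t$, their exponents add. For cascades, this gives

$$G(\mathcal C,\ell)\le t^{dw}\,e^{\ell K/t}\qquad\text{for every } t\ge2. \tag{2}$$

Setting $t=3K$ bounds the dimension, and setting $t=128K/\epsilon^2$ bounds the sample complexity.

**Theorem 3.** *Every class $\mathcal C$ as in Definition 2 satisfies:*

*(i) the growth bound of Theorem 2(i);*

*(ii)* $\dim(\mathcal C)\le 2dw\log(3K)$;

*(iii)* $\displaystyle S(\mathcal C,\epsilon,\eta)\le\Big\lceil\frac{64}{\epsilon^2}\Big(dw\ln\frac{128K}{\epsilon^2}+\ln\frac4\eta\Big)\Big\rceil$.

Theorem 2 follows, since $w\ge2$ gives $3\le ew$ and $\log(wK)\ge1$.

### 5.2 Aspects and Implications of the Results

Theorem 3 is slightly stronger than Theorem 2. The quantity $w$ has left the logarithm. Also, the constant in (iii) is independent of the output alphabet. RKD pass through a general multiclass bound with an additional factor $\log|Y|$, which they absorb by fixing $Y$.

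The other sample complexity theorems of RKD follow as well.

- **Single automata (their Theorem 6).** Take $d=1$. The last column of the table in Appendix A.2 is needed only at the $\ell$ final positions, so its factor improves to $G(\Theta_d,\ell)$.
- **Finite classes (their Theorems 4 and 5).** A cascade is a choice of its parts, so $|\mathcal C|\le\prod_i|\pi^{a_i}_{m_i}||\Phi_i||\Delta_i||\Theta_i|$. Using $G(\mathcal C,2\ell)\le|\mathcal C|$ in place of (2) in the proof of (iii) shows that $\lceil32\epsilon^{-2}\ln(4|\mathcal C|/\eta)\rceil$ examples suffice, whatever $M$ is.

**Example 2.** The monitor of Example 1 is a cascade of two one-bit components. Each starts at 0, switches permanently to 1 on internal letter 1, and outputs its state. The input functions are $\phi_1(\sigma)=\mathbf 1[\sigma\ge\alpha]$ and $\phi_2(\sigma,y)=\mathbf 1[y=1\text{ and }\sigma\le\beta]$. Here is a run with $\alpha=8$ and $\beta=2$.

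| $u_1=\sigma$ | $p_1$ | $q_1=y_1$ | $u_2$ | $p_2$ | $q_2=y_2$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | 0 | 0 | (1, 0) | 0 | 0 |
| 9 | 1 | 0 | (9, 0) | 0 | 0 |
| 1 | 0 | 1 | (1, 1) | 1 | 0 |
| 4 | 0 | 1 | (4, 1) | 0 | 1 |

When the table is filled from left to right, only $p_1$ and $p_2$ involve a choice, and each is a threshold pattern on arguments already written down. Here $w=1$ and $K=8M$, so the dimension is at most $4\log(24M)$.

## 6 Related Work

The closest work is RKD, whose proof is the only one of Theorem 2 that we know. The model and the theorem are theirs. So are two observations that we retain: the components can be run one after another, and a stateless function sees $\ell$ strings as at most $\ell M$ letters.

Counting behaviours node by node in an acyclic network is the method of Baum and Haussler (1989). Their bounds also have the number of nodes, rather than the total dimension, inside the logarithm. Shawe-Taylor (1991) extended the method to shared weights. Our count is an instance of this method in which a whole column plays the role of a node. Joshi et al. (2025) use a related count over prefixes, applied to a loss class, for chain-of-thought learning.

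Lemma 1 is a consequence of the bounds of Sauer (1972) and Haussler and Long (1995), and we prove it by the standard induction for such bounds. The parameter $t$ comes from the textbook derivation of $\sum_{j\le h}\binom nj\le(en/h)^h$, where it is set to $n/h$. We leave it free until the last step.

## 7 Conclusion

The sample complexity of cascades follows from counting their runs directly. The only structural fact needed is that each column of a run is computed from earlier columns.

## A Proofs

### A.1 Proof of Lemma 1 (Growth with a Free Parameter)

Let $r=|Y|-1$. The patterns of $\mathcal F$ on $n$ arguments, viewed as functions on $[1,n]$, shatter at most $\dim(\mathcal F)$ pairs. Since $1+r/t\le e^{r/t}$, it suffices to show that every $V\subseteq Y^n$ shattering at most $h$ pairs satisfies

$$|V|\le t^h(1+r/t)^n.$$

We use induction on $n$. If $n=0$ or $h=0$, then $|V|\le1$. Otherwise, order $Y$, and let $V'$ be obtained from $V$ by deleting the last coordinate. For each of the $r$ non-minimal letters $y$, let

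$$V_y=\{v\in V' : vy\in V\text{ and }vy'\in V\text{ for some }y'<y\}.$$

Counting the least extension of each $v\in V'$ separately from its other extensions gives $|V|=|V'|+\sum_y|V_y|$.

The set $V'$ shatters at most $h$ pairs. Any pairs shattered by $V_y$ are shattered by $V$ together with the additional pair $(n,y)$, so $V_y$ shatters at most $h-1$. Hence

$$|V|\le(t^h+rt^{h-1})(1+r/t)^{n-1}=t^h(1+r/t)^n.\qquad\blacksquare$$

### A.2 Proof of Theorem 3 (Growth, Dimension, and Sample Complexity)

**(i) Growth.** Fix $\ell$ strings. Record the runs of a cascade on them in one table, with a row for each position of each string and with columns

$$u_1,\,p_1,\,q_1,\,y_1,\ \dots,\ u_d,\,p_d,\,q_d,\,y_d.$$

There are at most $\ell M$ rows. The last column contains the cascade's pattern on the strings, so it suffices to count tables. By (1), once all columns to its left are fixed:

- column $u_i$ is determined by $J_i$, leaving at most $|\pi^{a_i}_{m_i}|$ possibilities;
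- column $p_i$ is a pattern of $\Phi_i$ on fixed arguments, leaving at most $G(\Phi_i,\ell M)$;
- column $q_i$ is determined by $D_i$, leaving at most $|\Delta_i|$;
- column $y_i$ is a pattern of $\Theta_i$ on fixed arguments, leaving at most $G(\Theta_i,\ell M)$.

Multiplying these numbers proves (i).

**Inequality (2).** Assume $w<\infty$, as otherwise nothing remains to be proved, and let $t\ge2$. In the $i$-th factor of (i), bound each of the two cardinalities using $N\le t^{\log N}$, and each of the two growths using Lemma 1. That factor is then at most

$$t^w\,e^{\ell M(|\Pi_i|+|\Gamma_i|-2)/t}\le t^w\,e^{\ell M|\Pi||\Gamma|/t}.$$

The product over $i$ gives (2).

**(ii) Dimension.** If $\mathcal C$ shatters $\ell$ pairs, it has at least $2^\ell$ patterns on their strings. Take $t=3K$ in (2). Since $e^2<8$,

$$2^\ell\le(3K)^{dw}\,e^{\ell/3}\le(3K)^{dw}\,2^{\ell/2}.$$

Thus $\ell\le2dw\log(3K)$.

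**(iii) Sample complexity.** Let $\mathcal H$ consist of the functions $x\mapsto L(f(x),f_0(x))$ for $f\in\mathcal C$. The pattern of $f$ determines the pattern of its losses, so $G(\mathcal H,2\ell)\le G(\mathcal C,2\ell)$.

Apply Theorem 1 with $\gamma=\epsilon/2$, and (2) with $t=128K/\epsilon^2$. The probability that $|\hat R(f)-R(f)|>\epsilon/2$ for some $f\in\mathcal C$ is at most

$$4\,G(\mathcal C,2\ell)\,e^{-\epsilon^2\ell/32}\le4\,t^{dw}\,e^{-\epsilon^2\ell/64}.$$

This is at most $\eta$ when $\ell$ is at least the bound in (iii).

Let the learner return a minimiser $\hat f$ of $\hat R$, which exists because $\hat R$ takes finitely many values. Outside the event above, every $f\in\mathcal C$ satisfies

$$R(\hat f)\le\hat R(\hat f)+\epsilon/2\le\hat R(f)+\epsilon/2\le R(f)+\epsilon.\qquad\blacksquare$$
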